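# Fundamental Limits of Learning Information Value over a Congested Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value has been proposed as the information value (IV) by which a base station (BS) should schedule physical AI agents for remote inference. This value depends on all coalitions of agents, whereas a congested uplink delivers only small ones. In this paper, the best achievable accuracy of IV estimation is characterized over all adaptive schedulers and estimators. The tasks considered allow arbitrary redundancy and complementarity, provided that each inference outcome rests on at most $d$ of the received agents. If the uplink can serve a fraction $\rho$ of the agents, the minimax error after $T$ slots is shown to be $T^{-\gamma+o(1)}$, where
$$\gamma=\frac1\pi\arcsin\frac{\rho^d}{2-\rho^d},$$
for horizons subexponential in the number $M$ of resource blocks. An explicit estimator attains this exponent with $O(N)$ work per slot for $N$ agents. For all horizons and $M\le N/2-1$, the error is $\exp(-\Theta((M/N)^d\min\{\ln T,M\}))$ up to constant factors. Hence IV is learnable if and only if $M\gg N^{d/(d+1)}$ and $M\gg N/(\ln T)^{1/d}$. The exact exponent is also found for a BS that can re-evaluate subsets of the received data. The key step is a complete monotonicity theorem for stable selection rules.

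## I. Introduction

Robots and connected vehicles increasingly rely on an edge server to fuse what they sense. When the uplink cannot carry every observation, the base station (BS) must decide whose data is worth delivering. That worth depends on the other agents. A second camera with the same view adds little, while a camera and a LiDAR may succeed only together.

The Shapley value accounts for both effects, and Singh, Saad, and Adjakplé [1], [2] use it as a global information value (IV) for scheduling. However, it averages over coalitions of every size, including those that the uplink cannot deliver. The congestion that makes IV useful thus also hides part of its definition. We determine when IV can nevertheless be learned, and how fast.

### A. Related Works

The online estimator of [1] is proved to approach a regression target that depends on the scheduling policy. The distance from that target to the Shapley value, called the sampling bias, is not bounded there. Its exploration guarantee draws from all proper coalitions, so it requires an uplink that can serve all agents but one. Standard estimators [3], [4] also need large coalitions.

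Sharma, Jain, and Dhamal [5] respect a coalition budget by learning a different value, defined on small coalitions only. For coverage utilities, [6] rules out constant-factor approximation from polynomially many uniform samples, and [7] bounds the Shapley value using a few coalition sizes. Evaluation bounds for games of bounded interaction degree appear in [8]. Our tasks have interactions of every degree.

The closest mathematical results concern extrapolation. Approximate inclusion–exclusion [9], [10] exhibits a $\sqrt N$ threshold for estimating a union from its small subunions, and [11] treats adaptive queries. This corresponds to our noiseless threshold at $d=1$. The power $N^{d/(d+1)}$ also occurs in Sherstov's approximate-degree bound for width-$d$ formulas [12], which we do not use. Complex analysis gives sharp rates for lossy population recovery [13], [14], and our converses follow the generating-function approach of [14]. A logarithmic extrapolation range is known for unseen species [15]. The power-law loss in noisy analytic continuation is classical [16].

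To our knowledge, no earlier work gives the optimal rate for the Shapley value under a coalition budget, even for coverage. Moreover, the extrapolation results above do not cover complementary agents.

### B. Contributions

Our main result is a minimax characterization of IV learning from scheduled coalitions. It has four parts.

- We prove a representation theorem under which every task of order $d$ behaves, on random coalitions, like a priority list of disjoint teams of $d$ agents.
- We give an online estimator that schedules only feasible coalitions, and we bound its error relative to the true Shapley value.
- We prove converses for all adaptive, channel-aware schedulers. They match the estimator's exponent and identify the bandwidth below which no amount of time suffices.
- We determine the gain from re-evaluating subsets of the received data.

Section II sets up the model, Section III states the results, Section IV evaluates the exponents, and Section V concludes. Proofs are in the appendices.

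## II. System Model

### A. Communication Model

A BS serves agents $\mathcal N=\{1,\dots,N\}$, $N\ge4$, with $M$ resource blocks (RBs) per slot. To meet its deadline in slot $t$, agent $n$ needs $\ell_{n,t}\in\{1,\dots,\bar\ell\}$ RBs. These demands reflect payload size and fading. They are independent across agents and i.i.d. across slots, with known laws.

The BS sees the current demands and schedules a *feasible* coalition $S_t$, meaning that $\sum_{n\in S_t}\ell_{n,t}\le M$. We write $k_n$ for the indicator that $n$ belongs to the coalition under discussion.

Let $Q_n$ be the quantile function of $\ell_{n,t}$. By randomizing within atoms, the BS obtains independent uniform *channel ranks* $\xi_{n,t}\in(0,1)$ with $\ell_{n,t}=Q_n(\xi_{n,t})$. Serving every agent in its best fraction $p$ of slots has mean cost
$$L(p)=\sum_n\int_0^pQ_n(s)\,ds .$$
We assume congestion, $L(1)>M$, and define the *service fraction* $\rho\in(0,1)$ by $L(\rho)=M$. Then $M/(\bar\ell N)\le\rho\le M/N$, and $\rho=M/N$ for unit demands.

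### B. Inference Tasks and Global IV

An unknown utility $U:2^{\mathcal N}\to[0,1]$ describes the task.

**Assumption 1.** After slot $t$, the BS observes $Y_t\in[0,1]$. Given the past, the current demands, and the BS's choices, its mean is $U(S_t)$.

A *selection rule of size $d$* is a map $\kappa$ with $\kappa(S)\subseteq S$, $|\kappa(S)|\le d$, and
$$\kappa(S)\subseteq S'\subseteq S\ \Longrightarrow\ \kappa(S')=\kappa(S).\tag{1}$$
Thus, dropping unused agents does not change which agents are used. This is the stability condition from sample compression [17].

**Assumption 2.** The task has *order $d$*: $U$ is a convex combination of functions $S\mapsto v(\kappa(S))$, called *scenes*. Each scene has its own selection rule $\kappa$ of size $d$ and its own $[0,1]$-valued score $v$. The BS knows only $d$.

Order one includes coverage and best-view selection. Order $d$ includes detection recall whenever each target is detected exactly when one of its sufficient teams arrives, and these teams have at most $d$ members. The teams may overlap arbitrarily: $\kappa$ selects the first complete team in a fixed list, or $\emptyset$ if there is none. Order $d$ also includes max-pooling of $d$ features followed by any decision function.

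The utility need not be monotone or submodular. Every utility has order $N$, but a nonlinear aggregate such as the F1 score need not have small order.

Let $S_p$ contain each agent independently with probability $p$. By Owen's formula [18], the global IV, that is, the Shapley value, is
$$\Phi_n=\int_0^1\mu_n(p)\,dp,\qquad \mu_n(p)=\mathbb E\big[U(S_p\cup\{n\})-U(S_p\setminus\{n\})\big].\tag{2}$$
We study the minimax error
$$R_T=\inf\ \sup\ \max_n\big(\mathbb E(\psi_n-\Phi_n)^2\big)^{1/2}.$$
The infimum is over randomized adaptive schedulers and estimates $\psi$ formed after $T$ slots. The supremum is over tasks and feedback laws satisfying Assumptions 1 and 2. Throughout, $c$ and $C$ denote positive absolute constants.

## III. Limits of Global IV Estimation

### A. The Minimax Error

Define
$$\gamma_d(p)=\frac1\pi\arcsin\frac{p^d}{2-p^d},\qquad\text{so that}\qquad \frac{p^d}{2\pi}\le\gamma_d(p)\le\frac{p^d}2.\tag{3}$$

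**Theorem 1.** *(a) Let $\varepsilon=\sqrt{12\bar\ell\ln(8T)/M}$, $\rho_\pm=(1\pm\varepsilon)\rho$, and $\gamma_\pm=\gamma_d(\rho_\pm)$. If $\varepsilon<1$ and $\rho_+<1$, then*
$$\frac{c\,(1-\rho_+)}{d\,(1+\gamma_+\ln T)^2}\,T^{-\gamma_+}\ \le\ R_T\ \le\ C\big((1-\rho)T\big)^{-\gamma_-}.$$
*In particular, for fixed $d,\bar\ell,\rho$, as $T\to\infty$ with $\ln T=o(M)$,*
$$R_T=T^{-\gamma_d(\rho)+o(1)}.$$

*(b) Let $M\le N/2-1$ and $h=(M/N)^d\min\{\ln T,M\}$. There are $c',C'>0$, depending only on $d$ and $\bar\ell$, such that for every $T\ge1$,*
$$c'e^{-C'h}\le R_T\le C'e^{-c'h}.$$

*Proof.* Appendix A. ∎

The exponent depends on the fading laws and payloads only through $\rho$. It is positive for every $\rho>0$. Hence, for fixed $d,\bar\ell,\rho$, polynomially many slots estimate the whole IV vector to any inverse-polynomial accuracy in $N$. It is also below $1/2$ for every $\rho<1$, so any fixed level of congestion rules out the usual $T^{-1/2}$ rate in this regime. Part (b) immediately gives the required bandwidth.

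**Corollary 1.** *Fix $d$ and $\bar\ell$. Along any sequence of networks and horizons with $M\le N/2-1$, we have $R_T\to0$ if and only if*
$$\frac{M}{N^{d/(d+1)}}\to\infty\qquad\text{and}\qquad\frac{M(\ln T)^{1/d}}N\to\infty .$$

### B. A Representation Theorem

The BS can measure $\mu_n(p)$ only for $p$ up to about $\rho$, whereas (2) requires all of $[0,1]$. The next theorem links the two ranges, uniformly in $N$.

**Theorem 2.** *For every selection rule $\kappa$ of size $d$, there are probability distributions $b_0,b_1,\dots$ on subsets of the agents such that, for every subset $A$ and every $p\in(0,1]$,*
$$\mathbb P\big(\kappa(S_p)=A\big)=\sum_{j\ge0}p^d(1-p^d)^j\,b_j(A).\tag{4}$$
*Consequently, for a task of order $d$, we have $\mu_n(p)=m_n(p^d)$, where $m_n$ is analytic in the disc $|1-x|<1$ and*
$$|m_n(x)|\le\frac1{|x|\operatorname{Re}\zeta},\qquad \zeta=\frac1x-\frac12 .\tag{5}$$

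*Proof.* Appendix B. ∎

The weight $p^d(1-p^d)^j$ is the probability that, in a list of disjoint teams of size $d$, exactly $j$ incomplete teams precede the first complete one. All overlap among the actual teams is absorbed by the distributions $b_j$, which do not depend on $p$.

### C. An Estimator with the Optimal Exponent

Choose a probing ceiling $\bar p\in(0,1)$. Let $\eta$ bound the probability that $\{n:\xi_{n,t}\le\bar p\}$ is infeasible, and put $T_*=(1-\bar p)/(T^{-1}+\eta)$. Define
$$r=\bar p^{\,d},\quad a=\frac r{2-r},\quad\theta=\arcsin a,\quad\Omega=\frac{\ln T_*}\pi,\quad\Lambda=\theta\Omega.\tag{6}$$
Thus $e^{-\Lambda}=T_*^{-\gamma_d(\bar p)}$. Further, define
$$x(w)=\frac{2a}{a+\cosh w},\qquad \beta_p=\arccos\frac{a(2-p^d)}{p^d}\quad(\bar p\le p\le1),$$
$$W(y)=\operatorname{Re}\int_{\bar p}^1\frac{\sin\big(\Omega(y-i\beta_p)\big)}{\pi(y-i\beta_p)}\,\frac{dp}{p^{2d}} .$$

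**Algorithm 1: Online IV Extrapolation**

Initialize $\psi=0$. If $\Lambda<2$, return it. Otherwise, for $t=1,\dots,T$:

1. **Draw a level and a weight.** With probability $1/2$, draw $s$ uniformly from $(0,1)$ and set $p=\bar ps^2$, $g=4\bar ps$. Otherwise, draw $y\in\mathbb R$ with density $1/(\pi\cosh y)$ and set $p=x(y)^{1/d}$, $g=2\pi\cosh(y)\,x(y)^2W(y)$. In both cases $p\le\bar p$.
2. **Schedule.** If $\{n:\xi_{n,t}\le p\}$ is feasible, schedule it. Otherwise, use the slot freely and skip step 3.
3. **Update.** For every $n$, add $\dfrac{g\,Y_t\,(k_n-p)}{T\,p(1-p)}$ to $\psi_n$.

**Proposition 1.** *For every task of order $d$ and every agent $n$, Algorithm 1 satisfies*
$$\big(\mathbb E(\psi_n-\Phi_n)^2\big)^{1/2}\le100\,T_*^{-\gamma_d(\bar p)}.$$

*Proof.* Appendix C. ∎

The pairs $(p,g)$ do not depend on the data and can be prepared in advance, so each slot costs $O(N)$ operations. Probing in only a fraction $1/\ln T$ of the slots leaves the exponent unchanged and frees the rest for any scheduling policy.

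### D. Converses

The lower bounds already apply to deciding which of two agents is more valuable. A *pair with gap $\Delta$* consists of monotone order-$d$ tasks $U^+,U^-$ that differ by exchanging agents 1 and 2 and satisfy $\Phi_1(U^\pm)-\Phi_2(U^\pm)=\pm\Delta$.

**Proposition 2.** *(a) Let $\lambda$ be a probability measure on $\{3,\dots,N\}$ and let $\bar p\in(0,1)$. Suppose that in each slot, with probability at least $1-1/(8T)$, every feasible $S$ has $\lambda(S)\le\bar p$. Then there is a pair with gap*
$$\Delta\ge\frac{c\,(1-\bar p)}{d\,(1+\gamma_d(\bar p)\ln T)^2}\,T^{-\gamma_d(\bar p)}$$
*whose $T$-slot transcripts, under Bernoulli feedback and any scheduler, are within total variation distance $1/3$.*

*(b) Let $M\le N/2-1$ and $\Gamma=M^{d+1}/(N-2)^d$. There is a pair with gap $\Delta\ge(c/d)e^{-7\Gamma}$ whose utilities agree on all coalitions of at most $M$ agents.*

*Proof.* Appendix D. ∎

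Part (b) is an error floor that persists even if the utility of every feasible coalition is known exactly. In both parts $U^+(\mathcal N)=U^-(\mathcal N)$, so knowing the full-fusion utility does not help.

### E. Re-evaluating the Received Data

A BS with spare computation and access to the ground truth can rerun inference on subsets of what it received. To model this, let each slot draw an independent scene from the mixture in Assumption 2, after scheduling, and reveal its value on every subset of $S_t$. Let $R_T^{\rm re}$ be the resulting minimax error, with no limit on computation.

**Theorem 3.** *For fixed $d,\bar\ell,\rho$, as $T\to\infty$ with $\ln T=o(M)$,*
$$R^{\rm re}_T=T^{-\gamma_d^{\rm re}(\rho)+o(1)},\qquad\gamma_d^{\rm re}(\rho)=\frac12\min\Big\{1,\frac{\rho^d}{1-\rho^d}\Big\}.$$

*Proof.* Appendix E. ∎

For $d=1$, this is the exponent of lossy population recovery [14]. In general, re-evaluation restores the exponent $1/2$ exactly when $\rho\ge2^{-1/d}$. As $\rho\to0$, the ratio $\gamma_d^{\rm re}/\gamma_d$ tends to $\pi$. Under heavy congestion, all $2^{|S_t|}$ evaluations together therefore improve the exponent by only a constant factor.

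## IV. Numerical Values and Analysis

Table I evaluates the two exponent formulas. It involves no simulation.

**Table I.** Values of $\gamma_d(\rho)$, with $\gamma^{\rm re}_d(\rho)$ in parentheses.

| $\rho$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| 0.25 | 0.046 (0.167) | 0.010 (0.033) | 0.003 (0.008) |
| 0.50 | 0.108 (0.500) | 0.046 (0.167) | 0.021 (0.071) |
| 0.75 | 0.205 (0.500) | 0.128 (0.500) | 0.086 (0.365) |
| 0.90 | 0.305 (0.500) | 0.238 (0.500) | 0.194 (0.500) |

Complementarity acts like a loss of bandwidth: order $d$ at service fraction $\rho$ has the same exponent as order one at $\rho^d$. At $\rho=1/2$, halving $T^{-\gamma_d}$ takes about 600 times more slots for $d=1$, and about four million times more for $d=2$. These are worst-case rates, and a particular task can be much easier. The constants in our bounds are not tuned for short horizons.

## V. Conclusion

We have determined the optimal exponent for learning Shapley-based IV from scheduled coalitions, with and without re-evaluation, and the bandwidth at which learning from scalar feedback becomes possible. Above that bandwidth, a linear-cost estimator drives the sampling bias to zero. Below it, no scheduler can estimate IV consistently. We have not determined the logarithmic factors in Theorem 1(a) or the sharp constant in the exponent of the error floor.

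## Appendix A: Proof of Theorem 1

*Upper bounds.* Let $\bar p=(1-\varepsilon)\rho$ for any $\varepsilon\in(0,1)$. The demand of $\{n:\xi_{n,t}\le\bar p\}$ is a sum of independent terms in $[0,\bar\ell]$. Its mean is at most $(1-\varepsilon)M$, because $L$ is convex and $L(0)=0$. By the Chernoff bound, we may take
$$\eta=\exp\big(-\varepsilon^2M/(2\bar\ell)\big).\tag{7}$$
In (a), this gives $T_*\ge(1-\rho)T/2$, and Proposition 1 applies. In (b), take $\varepsilon=1/2$. Then $\bar p\ge M/(2\bar\ell N)$ and $T_*\ge\frac14\min\{T,e^{M/(8\bar\ell)}\}$, so Proposition 1 and (3) give the claim.

*Lower bounds.* Suppose a pair with gap $\Delta$ has transcripts within distance $1/3$. Under one of its tasks, $|\psi_1-\Phi_1|\ge\Delta/2$ with probability at least $1/3$. Hence $R_T\ge\Delta/4$.

For (a), put $q_n=Q_n(\rho)$, $q=\sum_nq_n$, and $X=\sum_n(q_n-\ell_{n,t})^+$. Then $\mathbb EX=\rho q-M\ge0$, and every feasible $S$ satisfies
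$$\sum_{n\in S}q_n\le M+X.$$
Since $\operatorname{Var}X\le\bar\ell\rho q$, Bernstein's inequality gives
$$\mathbb P\big(X>\mathbb EX+\tfrac\varepsilon2\rho q\big)\le\exp\Big(-\frac{\varepsilon^2\rho q}{12\bar\ell}\Big)\le\frac1{8T}.$$
Let $\lambda_n$ be proportional to $q_n$ for $n\ge3$. We have $q_1+q_2\le2\bar\ell\le\varepsilon^2M/12\le\varepsilon^2q/12$. Outside the exceptional event, every feasible $S$ therefore has
$$\lambda(S)\le\frac{(1+\varepsilon/2)\rho}{1-\varepsilon^2/12}\le\rho_+ .$$
Apply Proposition 2(a) with $\bar p=\rho_+$.

For (b), let $\lambda$ be uniform. Feasible coalitions have at most $M$ members, so Proposition 2(a) applies with $\bar p=M/(N-2)\le\min\{1/2,2M/N\}$. By (3) and $(1+s)^{-2}\ge e^{-2s}$, it yields $R_T\ge c'\exp(-C'(M/N)^d\ln T)$. Proposition 2(b) yields the same bound with $M$ in place of $\ln T$. Take the larger of the two. ∎

## Appendix B: Proof of Theorem 2

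For a family $\mathcal H$ of sets of at most $d$ agents, let $q_{\mathcal H}(p)$ be the probability that $S_p$ contains no member of $\mathcal H$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the functions $p^{-i}q_{\mathcal H}(p)$, over all such families and all integers $i\ge0$. Put $z=1-p^d$.

*Step 1: $\mathcal C$ is closed under differentiation in $z$.* Call $n$ pivotal if $S_p\cup\{n\}$ contains a member of $\mathcal H$ and $S_p\setminus\{n\}$ does not. Russo's formula [19] states that $-q_{\mathcal H}'(p)=\sum_n\mathbb P(n\text{ is pivotal})$.

Order $\mathcal H$ and, as in [20], split this event according to the first member $A$ contained in $S_p\cup\{n\}$. Necessarily $n\in A$. The resulting event is the intersection of two conditions:

- $A\setminus\{n\}\subseteq S_p$;
- $S_p$ contains no member of $\mathcal H_{A,n}=\{B\setminus A:\ B\in\mathcal H,\ B\text{ precedes }A\text{ or }n\notin B\}$.

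These conditions involve disjoint sets of agents, and the members of $\mathcal H_{A,n}$ again have size at most $d$. Since $\partial_z=-d^{-1}p^{1-d}\partial_p$,
$$\partial_zq_{\mathcal H}=\frac1d\sum_{A\in\mathcal H}\sum_{n\in A}p^{|A|-d}\,q_{\mathcal H_{A,n}}\in\mathcal C .$$
Also $\partial_zp^{-i}=(i/d)p^{-i-d}$. The product rule completes this step.

Every element of $\mathcal C$ is a Laurent polynomial in $p=(1-z)^{1/d}$, and so is analytic for $|z|<1$. It is also nonnegative at $z=0$. By Step 1, all its Taylor coefficients in $z$ are therefore nonnegative.

*Step 2: selection rules.* Fix $A$ in the range of $\kappa$, and let $\mathcal H_A$ consist of the sets $B$ disjoint from $A$ with $|B|\le d$ and $\kappa(A\cup B)\ne A$. We claim that $\kappa(S)=A$ if and only if $A\subseteq S$ and $S$ contains no member of $\mathcal H_A$.

Necessity follows from (1). Conversely, suppose $A\subseteq S$ and $\kappa(S)=A'\ne A$. Then $\kappa(A\cup A')=A'$ by (1), so $S$ contains the member $A'\setminus A$ of $\mathcal H_A$. This proves the claim, and hence
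$$p^{-d}\,\mathbb P(\kappa(S_p)=A)=p^{|A|-d}q_{\mathcal H_A}(p)=\sum_jb_j(A)z^j,\qquad b_j(A)\ge0 .$$
Summing over $A$ gives $p^{-d}=\sum_jz^j$. Thus each $b_j$ is a probability distribution, which proves (4).

*Step 3: marginal contributions.* On $\mathcal N\setminus\{n\}$, both $\kappa$ and $\kappa'(S)=\kappa(S\cup\{n\})\setminus\{n\}$ are selection rules of size $d$. Moreover, $\kappa(S\cup\{n\})=\kappa(\kappa'(S)\cup\{n\})$ is a function of $\kappa'(S)$. Applying (4) to both terms of $\mu_n$ and averaging over scenes gives
$$m_n(x)=x\sum_j\alpha_j(1-x)^j,\qquad|\alpha_j|\le1 .$$
Therefore $|m_n(x)|\le2|x|/(1-|1-x|^2)$. The identity $1-|1-x|^2=2|x|^2\operatorname{Re}\zeta$ gives (5). ∎

## Appendix C: Proof of Proposition 1

If $\Lambda<2$, the claim follows from $|\Phi_n|\le1$. Assume $\Lambda\ge2$.

For $|\operatorname{Im}w|<\pi/2$, put $u=\cosh w$ and $H(w)=x(w)^2m_n(x(w))$. Here $\zeta=u/(2a)$ has positive real part. By Theorem 2, $H$ is analytic in this strip and
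$$|H(w)|\le\frac{4a^2}{|u+a|\operatorname{Re}u}.\tag{8}$$
For $p>\bar p$, we have $x(i\beta_p)=p^d$, so $\mu_n(p)=p^{-2d}H(i\beta_p)$.

Let $\vartheta_p=\pi/2-\beta_p$ and $\tau=p^{-d}-1\ge1-p$. By convexity, $\vartheta_p=\arcsin(a(1+2\tau))\ge\theta(1+2\tau)$. Also $p^{-2d}\le e^{2\tau}\le e^{\Lambda\tau}$. Consequently,
$$\int_{\bar p}^1p^{-2d}e^{-\Omega\vartheta_p}\,dp\le\frac{e^{-\Lambda}}\Lambda.\tag{9}$$

*Extrapolation error.* With $s=w-i\beta_p$, consider
$$I_p=\int_{\mathbb R}H(w)\frac{\sin\Omega s}{\pi s}\,dw=\int_{\mathbb R}H(w)\frac{e^{i\Omega s}-e^{-i\Omega s}}{2\pi is}\,dw .$$
Set $\delta=\theta/(2+2\Lambda)$. Shift the first exponential term to the line $\operatorname{Im}w=\pi/2-\delta$ and the second to $\operatorname{Im}w=-\pi/2+\delta$. The decay in (8) justifies both shifts. The only pole crossed contributes $H(i\beta_p)$.

On both lines, with $y=\operatorname{Re}w$, the respective exponential has modulus at most $e^{1/2-\Omega\vartheta_p}$. Using $2\theta/\pi\le a\le\theta$, we also have
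$$|s|^2\ge y^2+\frac{\theta^2}4,\qquad|u+a|^2\ge a^2+\frac{y^2}2\ge\frac12\Big(y^2+\frac{\theta^2}4\Big),\qquad\operatorname{Re}u\ge\frac{2\delta}\pi .$$
Since $\int_{\mathbb R}(y^2+\theta^2/4)^{-1}dy=2\pi/\theta$, it follows that
$$|I_p-H(i\beta_p)|\le8\pi\sqrt{2e}\,(1+\Lambda)e^{-\Omega\vartheta_p}\le60(1+\Lambda)e^{-\Omega\vartheta_p}.$$
The pair $(p,g)$ drawn by Algorithm 1 satisfies
$$\bar\Phi_n:=\mathbb E[g\,\mu_n(p)]=\int_0^{\bar p}\mu_n(p)\,dp+\int_{\bar p}^1p^{-2d}\operatorname{Re}I_p\,dp .$$
By (2) and (9), $|\bar\Phi_n-\Phi_n|\le90e^{-\Lambda}$.

*Sampling error.* We have
$$\frac{\sin(\Omega(y-i\beta))}{\pi(y-i\beta)}=\frac1{2\pi}\int_{-\Omega}^\Omega e^{i\omega y+\omega\beta}\,d\omega .$$
By Plancherel's theorem, this function has $L^2$ norm at most $\sqrt{\Omega/\pi}\,e^{\Omega\beta}$. Minkowski's inequality and (9) then give $\|W\|_2^2\le\Omega T_*e^{-2\Lambda}/(\pi\Lambda^2)$.

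In the second branch of step 1, $x(y)\le p\le1$ and $x(y)\cosh y\le2a$. Using also $a\Omega\le\Lambda$ and $T_*e^{-2\Lambda}\ge1$, we obtain
$$V:=\mathbb E\frac{g^2}{p(1-p)}\le\frac{8+4\pi a\|W\|_2^2}{1-\bar p}\le\frac{10\,T_*e^{-2\Lambda}}{1-\bar p}.$$

Given $p$, the proposed coalition is distributed as $S_p$, and
$$\mathbb E\Big[U(S_p)\frac{k_n-p}{p(1-p)}\Big]=\mu_n(p).$$
Write $\psi_n=T^{-1}\sum_tZ_t$, with $Z_t=0$ in skipped slots. Conditionally on the past, $Z_t$ has second moment at most $V$, and its mean is a constant independent of $t$. By Cauchy–Schwarz, skipping infeasible coalitions moves that mean from $\bar\Phi_n$ by at most $\sqrt{V\eta}$. Hence
$$\mathbb E(\psi_n-\bar\Phi_n)^2\le V(T^{-1}+\eta)\le10e^{-2\Lambda}.$$
The claim follows because $90+\sqrt{10}<100$. ∎

## Appendix D: Proof of Proposition 2

*A general construction.* Let $D(z)=\sum_jD_jz^j$ be analytic in the unit disc, with real coefficients, $|D'|\le K$, and $D(z)\to0$ as $z\uparrow1$. Parseval's identity and Cauchy–Schwarz give $\sum_{j\ge1}|D_j|\le\pi K/\sqrt6\le2K$. Thus $\sum_jD_j=0$.

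The positive and negative coefficients have equal total mass. This mass is at most $2K$, since one of the two groups omits $D_0$. Divide each group by $2K$ and put the missing mass at $j=0$. This yields probability generating functions $G^\pm$ with $G^+-G^-=D/(2K)$.

For $n\in\{1,2\}$ and a generating function $G$, form a random scene as follows. Draw $J$ from $G$, and then draw $J$ tuples of $d$ agents with all entries i.i.d. from $\lambda$. The scene has value 1 if $S$ contains agent $n$ or all entries of some tuple, and value 0 otherwise. It is monotone and of order $d$, and its mean is
$$F_{n,G}(S)=1-(1-k_n)\,G(z_S),\qquad z_S=1-\lambda(S)^d .$$
Let $U^\pm=\frac14(0+1+F_{1,G^\pm}+F_{2,G^\mp})$. These tasks form a pair with values in $[1/4,3/4]$, and
$$U^+(S)-U^-(S)=\frac{(k_1-k_2)D(z_S)}{8K},\qquad\Delta=\frac1{8K}\int_0^1\mathbb E\,D(z_{S_p})\,dp.\tag{10}$$

Suppose that $D(z_S)\ge0$ for all $S$, and that $D\ge D_*>0$ on $[0,\sigma]$, where $0<\sigma\le1$. We have $\mathbb Ez_{S_p}\le d(1-p)$. By Markov's inequality, $z_{S_p}\le\sigma$ with probability at least $1/2$ whenever $p\ge1-\sigma/(2d)$. Hence
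$$\Delta\ge\frac{\sigma D_*}{32\,dK}.\tag{11}$$

*Part (a).* Use (6) with $T$ in place of $T_*$. The map $u=\cosh w$ sends the strip $|\operatorname{Im}w|<\pi/2$ onto the right half-plane, identifying only $w$ and $-w$. Therefore
$$E(u)=\frac{\cos^2(\Omega w/2)}{\cosh^2(\pi\Omega/4)}$$
is analytic for $\operatorname{Re}u>0$, and $|E|\le1$. Its derivative is
$$E'(u)=-\frac{\Omega\sin\Omega w}{(1+\cosh(\pi\Omega/2))\sinh w}.$$
This expression is analytic on the closed strip and vanishes at infinity. On the boundary, $|\sinh w|\ge1$. The maximum principle thus gives $|E'|\le\Omega$.

Take
$$D(z)=(1-z)^2E\Big(a\,\frac{1+z}{1-z}\Big).$$
Then $D'=-2(1-z)E+2aE'$, so we may take $K=4+2\Lambda$. For real $z\in[1-r,1)$, the corresponding $w$ is real, and
$$0\le D(z)\le4e^{-\pi\Omega/2}=4/\sqrt T.\tag{12}$$
For $0\le z\le1-r$, we have $w=i(\pi/2-\vartheta)$ with $\vartheta=\arcsin(a\frac{1+z}{1-z})$. Hence $D(z)\ge(1-z)^2e^{-\Omega\vartheta}$.

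Let $\sigma=(1-\bar p)/(2+2\Lambda)$. For $z\le\sigma$, the chord bound for arcsine on $[a,1]$ and the inequality $1-a\ge1-\bar p$ give
$$\Omega\vartheta\le\Lambda+\frac\pi2\cdot\frac{4a\Omega\sigma}{1-a}\le\Lambda+\pi .$$
Thus (11), with $D_*=e^{-\Lambda-\pi}/4$, gives the stated gap.

Call a slot *bad* if some feasible coalition has $\lambda(S)>\bar p$. In any other slot, (10) and (12) show that the two feedback means differ by at most $1/(8\sqrt T)$, whatever the scheduler does. The Kullback–Leibler divergence of the feedback is then at most $1/(12T)$.

Replace the feedback in bad slots by fair coins. The chain rule and Pinsker's inequality bound the distance between the modified transcripts by $1/\sqrt{24}$. The modification changes nothing unless a bad slot occurs, which has probability at most $1/8$ under either task. The true distance is therefore at most $1/\sqrt{24}+1/8<1/3$.

*Part (b).* Let $\lambda$ be uniform, put $z_s=1-(s/(N-2))^d$, and take
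$$D(z)=(1-z)^2\prod_{s=1}^M\frac{z_s-z}{1-z_sz}.$$
Then $D(z_s)=0$ for $0\le s\le M$, and $D(z_s)>0$ for $M<s\le N-2$. By (10), the two tasks agree on coalitions of at most $M$ agents.

In the unit disc, each factor has modulus at most 1 and derivative of modulus $(1-z_s^2)/|1-z_sz|^2$. Since $|1-z|\le2|1-z_sz|$ and $\sum_{s\le M}(1-z_s)\le\Gamma$, we may take $K=4+8\Gamma$.

For $s\le M$ we have $z_s\ge1/2$. Hence, for $0\le z\le1/4$,
$$\frac{1-z_sz}{z_s-z}=1+\frac{(1-z_s)(1+z)}{z_s-z}\le e^{5(1-z_s)} .$$
Apply (11) with $\sigma=1/4$ and $D_*=\frac9{16}e^{-5\Gamma}$, and use $K\le4e^{2\Gamma}$. ∎

## Appendix E: Proof of Theorem 3

For fixed $\bar p\in(0,1)$, put $r=\bar p^{\,d}$ and $\zeta_0=(1-r)/(2r)$. As in (5), let $\zeta=1/x-1/2$. The disc $|1-x/r|<1$ corresponds to $\operatorname{Re}\zeta>\zeta_0$. Implied constants may depend on $\bar p$ and $d$.

*Upper bound.* Take $\bar p<\rho$ and propose $S=\{n:\xi_{n,t}\le\bar p\}$ in every slot. By (7), it is infeasible with probability at most $1/T$ for large $T$.

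For $n\in S$, let $m_n^S$ be the function of Theorem 2 for the realized scene restricted to $S$. The BS can compute it whenever $S$ is scheduled. Define
$$H(\zeta)=x^2m_n(x),\qquad\hat H(\zeta)=\frac{k_n}{\bar p}\,x^2m_n^S(x/r),$$
with $\hat H=0$ if $n\notin S$. Keeping each member of $S_{\bar p}$ with probability $p/\bar p$ produces $S_p$. Hence $\mathbb E\hat H=H$ for real $x\le r$, and by analyticity throughout $\operatorname{Re}\zeta>\zeta_0$. From (5),
$$|H|\le\frac1{|\zeta+\frac12|\operatorname{Re}\zeta},\qquad|\hat H|\le\frac1{\bar p\,|\zeta+\frac12|(\operatorname{Re}\zeta-\zeta_0)} .$$

Put $\delta=1/\ln T$, $\Omega=\ln T/(2\zeta_0)$, and $\zeta_p=p^{-d}-1/2\ge1/2$. If $\zeta_p\ge\zeta_0+\delta$, then $p^{-2d}\hat H(\zeta_p)$ is an unbiased estimate of $\mu_n(p)$ of magnitude $O(\ln T)$. Otherwise $p^{-2d}=O(1)$, and Cauchy's formula gives
$$H(\zeta_p)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=\zeta_0+2\delta}-\int_{\operatorname{Re}\zeta=\delta}\Big)\frac{H(\zeta)e^{\Omega(\zeta-\zeta_p)}}{\zeta-\zeta_p}\,d\zeta ,$$
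with both lines oriented upward. Dropping the second integral causes bias $O(T^{-1/(4\zeta_0)}\ln T)$. Replacing $H$ by $\hat H$ in the first gives an unbiased estimate of that integral, of magnitude $O(T^{1/2-1/(4\zeta_0)}\ln^2T)$.

Integrate the resulting estimates of $\mu_n(p)$ over $p$ and average over slots, treating infeasible proposals as in Appendix C. The error is
$$O\big((T^{-1/2}+T^{-1/(4\zeta_0)})\ln^2T\big).$$
Since $1/(4\zeta_0)=r/(2-2r)$, letting $\bar p\uparrow\rho$ proves the upper bound.

*Lower bound.* Take $\bar p>\rho$. For large $T$, the measure $\lambda_n\propto q_n$ of Appendix A satisfies the hypothesis of Proposition 2(a). In the construction of Appendix D, use
$$D=x^2e^{-\Omega\zeta},\qquad x=1-z,\qquad K=4+\Omega,$$
with $\Omega>0$ to be chosen. Then replace $G^\pm$ by $(G^\pm+G_0)/2$, where $G_0(z)=1-\sqrt{1-z}$. This halves the gap. On $[0,1/K]$ we have $D\ge e^{-\Omega/2-2}/4$, so (11) gives $\Delta\ge ce^{-\Omega/2}/(dK^2)$.

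In a slot that is not bad, the feedback can be simulated from the mixture component of $U^\pm$ that was drawn and a $\mathrm{Binomial}(J,r)$ variable. Indeed, thinning that variable gives the number of tuples inside $S_t$, and these tuples are i.i.d. with a known law.

If $J$ has generating function $G$, the binomial variable has generating function $G(1-r+rw)$. The $j$-th coefficient of $G_0(1-r+rw)=1-\sqrt r\sqrt{1-w}$ is at least a constant times $(j+1)^{-2}$. The same is therefore true of the probability of $j$ under either task.

The difference of the two laws has generating function $D(1-r+rw)/(4K)$, up to sign. On $|w|<1$, this function and its derivative are bounded by $e^{-\Omega\zeta_0}$. By Parseval's identity, the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is $O(e^{-2\Omega\zeta_0})$ per slot.

Choose $\Omega=\ln T/(2\zeta_0)+O(1)$ so that this is at most $1/(12T)$. As in Appendix D, the transcripts are within distance $1/3$, so $R_T^{\rm re}\ge T^{-1/(4\zeta_0)-o(1)}$. Now let $\bar p\downarrow\rho$.

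Finally, consider the task whose scene is $k_1$ with an unknown probability and $0$ otherwise. Estimating $\Phi_1$ means estimating that probability from at most $T$ coin tosses, so $R_T^{\rm re}\ge cT^{-1/2}$. ∎
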